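# Pooled Rollouts in Federated LQR: Convergence under Every Allocation Requires Scaled Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning of a linear quadratic regulator (LQR) gain by clients that differ only in their process-noise covariances. Every weighted average of the client costs has the same minimizer and is gradient dominated. It therefore seems that a server could pool all rollouts, without normalizing by the number that each client performed. We show that this fails once the allocation of rollouts varies in time. With at least five states and two inputs, pooled gradient descent converges for every plant and every allocation sequence if and only if the covariances are proportional. For any other fleet, however close to homogeneous, there is a plant on which moving a single rollout pair back and forth keeps the cost above any prescribed multiple of the optimum forever. This happens with exact gradients, for all small step sizes, and from an open set of initial gains. For a four-state fleet of two clients, a periodic allocation fixed in advance has the same effect. We also give an explicit ball about the optimal gain, independent of the noise, in which every allocation sequence converges.

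## I. Introduction

In federated LQR learning, clients run trajectories under a common gain, and a server combines the resulting gradient estimates. Rostami, Talebi, and Kia [1] consider clients with identical dynamics and costs but different process noise. Their server redistributes a budget of rollout pairs in every round. It divides each client's sum of estimates by that client's count, so that redistribution does not change the objective.

They also observe that all clients share one optimal gain. This raises the question of whether the normalization is needed. A server that pools the estimates takes, in each round, a gradient step on an LQR cost whose noise covariance is a mixture of the clients' covariances. That cost has the correct minimizer and no other stationary point, so every constant allocation converges. We ask whether a changing allocation can prevent convergence, and for which fleets.

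*Related work.* Global convergence of policy gradient for a fixed covariance is proved in [2], [3]. Federated extensions treat sufficiently similar dynamics under fixed client weights [4], [5]. Weighting clients by sample counts is the default in federated averaging [6]. The known failures caused by unequal local work [7] or cyclic participation [8] come from clients that prefer different solutions, which cannot happen here.

The closest positive result is due to Tyurin [9, Thm. 3.8]. It shows that pooling converges linearly, whatever the counts, when the client objectives are smooth, convex, and gradient dominated, and share their minimizers. Our results show that the analogous statement without convexity fails for LQR costs. Switching among stable systems is well known to be capable of destroying stability [10], but this does not occur for gradient flows of strongly convex functions with a common minimizer.

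For gain-scheduled LQR, [11] reduces star-convexity about the optimum to a bound on a covariance-dependent ratio, and leaves a priori bounds open. For a single plant, our local result gives an a priori region of star-convexity for all covariances at once. Its frequency-domain argument resembles the positive-real conditions of recursive identification [12]. Our negative results use three standard tools: relaxed controls [13], time-scale separation [14], and the Hautus test [15].

*Contributions.*

- We characterize the fleets for which pooling converges on every plant, given at least five states and two inputs (Theorem 2 and Corollary 1). The failure persists under small bias and, with high probability, under sampling noise with small square-summable step sizes.
- We construct a fleet that is trapped by a periodic allocation which never observes the iterates (Theorem 3).
- We show that such failures cannot start in an explicit ball about the optimal gain (Theorem 1).

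Section II states the problem, Section III gives the convergence results, and Section IV gives the negative results. The theorems and the corollary are proved in Appendix A.

## II. Federated LQR with Pooled Rollouts

A *plant* is a tuple $(A,B,Q,R)$ with $(A,B)$ stabilizable and $Q,R\succ0$. For $K\in\mathbb R^{n_u\times n_x}$, write $A_K=A-BK$ and $\mathcal S=\{K:\rho(A_K)<1\}$. Unmarked norms and inner products of matrices are Frobenius.

For $K\in\mathcal S$ and a noise covariance $W$, the cost is $J_W(K)=\operatorname{Tr}(P_KW)$, where
$$P_K=Q+K^\top RK+A_K^\top P_KA_K .$$
Let $\Sigma_K=W+A_K\Sigma_KA_K^\top$. We use two identities from [2], which are algebraic and also hold for $Q,W\succeq0$. First,
$$\nabla J_W(K)=2E_K\Sigma_K,\qquad E_K=RK-B^\top P_KA_K. \tag{1}$$
Second, if $K^\circ\in\mathcal S$, $E_{K^\circ}=0$, and $\Delta=K-K^\circ$, then
$$J_W(K)-J_W(K^\circ)=\operatorname{Tr}\big(\Delta^\top(R+B^\top P_{K^\circ}B)\Delta\,\Sigma_K\big). \tag{2}$$
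The Riccati gain $K^\star$ satisfies $E_{K^\star}=0$ and minimizes every $J_W$. For $W\succ0$, the sublevel sets of $J_W$ are compact and $\|\nabla J_W\|^2\ge2\mu\,(J_W-J_W(K^\star))$ for some $\mu>0$ [2], [3].

As in [1], a fleet has $M$ clients with covariances $W_i\succeq0$ and mean $\bar W\succ0$. Its objective is $J_{\rm avg}=J_{\bar W}$. We call the noise *scaled* if every $W_i$ is a multiple of $\bar W$. An *allocation* is an integer vector $m$ with $\sum_im_i=S$ and $m_i\ge m_{\min}\ge1$. We assume $S>Mm_{\min}$.

Under allocation $m$, client $i$ supplies $m_i$ gradient estimates, one per rollout pair. The average of all $S$ estimates is an estimate of $\nabla J_{W(m)}$, where
$$W(m)=\frac1S\sum_im_iW_i\succ0 .$$
The pooled update is therefore
$$K_{k+1}=K_k-\eta_k\big(\nabla J_{W^{(k)}}(K_k)+b_k+\Xi_k\big), \tag{3}$$
where $W^{(k)}=W(m_k)$ for the allocation $m_k$ of round $k$. Here $b_k$ is the bias, and the sampling error $\Xi_k$ has zero mean given the history $\mathcal H_k$. The step sizes are deterministic. We call (3) *exact* if $b_k=\Xi_k=0$.

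**Problem 1.** For which fleets does the exact update, with a small constant step size, converge to $K^\star$ for every plant, every stabilizing initial gain, and every allocation sequence?

## III. Convergence under Arbitrary Allocations

### A. Proportional Covariances

Scaled noise is the setting of the experiments in [1]. There, reallocation only changes the effective step size.

**Proposition 1 (Scaled noise).** *Let the noise be scaled and $K_0\in\mathcal S$. For every sufficiently small constant step size, the exact update converges linearly to $K^\star$ under every allocation sequence.*

*Proof.* We have $W(m)=\alpha(m)\bar W$, where $\alpha$ takes finitely many positive values. Thus (3) is gradient descent on $J_{\rm avg}$ with steps $\eta\alpha(m_k)$. The gradient and Hessian are bounded on a compact neighborhood in $\mathcal S$ of the initial sublevel set. For small $\eta$, the descent lemma and gradient domination show that each step multiplies the cost gap by at most $1-\mu\eta\min\alpha$. ∎

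### B. A Noise-Independent Basin

Put $H=R+B^\top P_{K^\star}B$ and
$$r_\star=\Big(\|H^{1/2}\|_2\,\max_{|\zeta|=1}\big\|(\zeta I-A_{K^\star})^{-1}BH^{-1/2}\big\|_2\Big)^{-1}.$$

**Theorem 1 (Common basin).** *Every $K$ with $\|K-K^\star\|<r_\star$ is stabilizing and satisfies*
$$\langle K-K^\star,\nabla J_W(K)\rangle\ge J_W(K)-J_W(K^\star)\qquad\text{for all }W\succeq0. \tag{4}$$
*For any fleet and any $K_0$ in this ball, the exact update with a sufficiently small constant step size converges linearly under every allocation sequence.*

For one input, $r_\star$ is the complex stability radius of the optimal loop with respect to gain perturbations. The theorem shows that no local analysis at $K^\star$ can detect the failures below.

## IV. Trapping by Reallocation

### A. Arbitrary Covariances

**Theorem 2 (Any two nonproportional covariances).** *Let $n_x\ge5$, $n_u\ge2$, and $\kappa>1$, and let $W^-,W^+\succ0$ be nonproportional. There are a plant with nilpotent $A$, a compact set $\mathcal K\subset\mathcal S$, a nonempty open set of initial gains, and $\sigma>0$ with the following properties.*

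*(i) Every $K\in\mathcal K$ satisfies $J_{W^\pm}(K)\ge\kappa J_{W^\pm}(0)\ge\kappa J_{W^\pm}(K^\star)$.*

*(ii) Fix one of these initial gains and any step sizes $0<\eta_k\le\sigma$. Suppose that $\|b_k\|\le\sigma$ and $\mathbb E[\|\Xi_k\|^2\mid\mathcal H_k]\le\bar v$ while the iterates lie in $\mathcal K$. Then there is a rule choosing $W^{(k)}\in\{W^-,W^+\}$ from $K_0,\dots,K_k$ such that, for every $N\le\infty$,*
$$\Pr(K_k\in\mathcal K\text{ for all }k\le N)\ge1-\frac{\bar v}{\sigma^2}\sum_{k<N}\eta_k^2 .$$

In particular, the exact iterates stay in $\mathcal K$ forever, and their cost is at least $\kappa$ times that of applying no control. Small perturbations of the plant or of the covariances act as a bias, so the trapping persists under them.

**Corollary 1 (Characterization).** *Let $n_x\ge5$ and $n_u\ge2$. A fleet has the property in Problem 1 if and only if its noise is scaled.*

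*If the noise is not scaled, every allocation $m$ has a neighbor $m'$, obtained by moving one rollout pair, with the following property. For each $\kappa>1$, there is a plant on which switching between $m$ and $m'$ can keep the exact iterates at $J_{\rm avg}(K_k)\ge\kappa J_{\rm avg}(K^\star)$ for all $k$. This holds from an open set of initial gains and for all small step sizes.*

**Remark 1 (Fluctuating noise).** Theorem 2 also applies to the normalized update of [1] when the noise is not stationary. Suppose that $W_j$ is not a multiple of $\bar W$, and that client $j$ can switch between $W_j$ and $(1+\epsilon)W_j$. The two fleet covariances are then nonproportional for every $\epsilon>0$.

### B. Periodic Allocations

The rule in Theorem 2 knows the plant and reacts to the iterates. For strongly heterogeneous noise, no feedback is needed.

**Theorem 3 (Periodic trap).** *For every $\kappa>1$, there are a plant with $n_x=4$ and $n_u=2$, two clients with $W_1,W_2\succ0$, and a nonempty open set of initial gains with the following property. For all sufficiently large $S/m_{\min}$ and every sufficiently small constant step size, one periodic allocation sequence keeps the exact iterates from all these initial gains stabilizing, with $J_{\rm avg}(K_k)\ge\kappa J_{\rm avg}(K^\star)$ for all $k$.*

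### C. The Reference Plant

Both theorems use one system, in suitable coordinates. Let $n=n_x\ge4$, and name the standard basis $e_1,e_2,g_1,\dots,g_{n-4},f_1,f_2$. Put $\iota=[e_1\ e_2]$ and
$$\Lambda=\frac12\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Define
$$A_0e_1=2(e_2-f_1),\qquad A_0e_2=A_0f_1=2f_2,\qquad A_0g_1=f_1,$$
and let $A_0$ annihilate the other basis vectors. Then $A_0^2=0$ on $\mathcal E=\operatorname{span}\{e_1,e_2,f_1,f_2\}$, and $A_0^3=0$. Set
$$B_0=A_0\iota-\iota\Lambda=\big[\tfrac32e_2-2f_1,\ \ \tfrac12e_1+2f_2\big].$$

In this subsection, $A_K$, $P_K$, and $E_K$ refer to $(A_0,B_0)$ with $Q=0$ and $R=I$. Split the columns of a gain as $K=[Y_e,Y_g,X]$, according to the three groups of basis vectors. For $\theta\in\mathbb R$, define
$$X(\theta)=\begin{bmatrix}\theta&-\theta^2\\0&\theta\end{bmatrix},\qquad K(\theta)=[I,0,X(\theta)],\qquad y_\theta=f_1-\theta e_1 .$$
Finally, let $a(K)=\operatorname{Tr}(\iota^\top P_K\iota)$.

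**Lemma 1 (A curve of partially optimal gains).**

*(i) Every stabilizing $K$ with $Y_e=I$ has $\iota^\top P_K\iota=\frac43I$.*

*(ii) The gain $K(\theta)$ is stabilizing. The function $y_\theta^\top P_Ky_\theta$ vanishes at $K(\theta)$, and its Hessian in $X$ is positive definite there.*

*(iii) At $K(\theta)$,*
$$\partial_{Y_e}a=G(\theta):=\frac{32}9\begin{bmatrix}0&-\theta\\-\theta&1-\theta^2\end{bmatrix}.$$
*For $\theta\ne0$, the derivative of $\partial_{Y_e}a$ with respect to $X$ is invertible there.*

*Proof.* (i) If $Y_e=I$, then $A_K\iota=\iota\Lambda$ and $K\iota=I$. Hence $\iota^\top P_K\iota=\sum_t(\Lambda^t)^\top\Lambda^t=\frac43I$.

(ii) The plane $\mathcal U_\theta$ spanned by $y_\theta$ and $A_0y_\theta=2(f_2+\theta f_1-\theta e_2)$ is $A_0$-invariant and is annihilated by $K(\theta)$. It complements $\operatorname{range}\iota$ in $\mathcal E$. The matrix $A_{K(\theta)}$ is nilpotent on $\mathcal U_\theta$, acts as $\Lambda$ on $\operatorname{range}\iota$, and has range in $\mathcal E$. So it is stable, and $P_{K(\theta)}$ annihilates $\mathcal U_\theta$.

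All terms of $y_\theta^\top P_Ky_\theta=\sum_t\|KA_K^ty_\theta\|^2$ vanish at $K(\theta)$. A null direction $\delta K=[0,0,\delta X]$ of the Hessian therefore satisfies
$$\delta Ky_\theta=0,\qquad \delta KA_0y_\theta-K(\theta)B_0\,\delta Ky_\theta=0,$$
by the terms $t=0,1$. Thus $\delta K$ annihilates $\mathcal U_\theta$, and $\delta X=0$.

(iii) Let $Y_e=I$, and write $Z=P_K\iota$ and $E=E_K\iota=I-B_0^\top Z\Lambda$. By (1), $\partial_{Y_e}a=\frac83E$.

For $x\in\mathcal E$, the vector $x-\iota K(\theta)x$ lies in $\mathcal U_\theta$. At $K(\theta)$ this gives $B_0^\top Z=\frac43\widehat B_\theta^\top$, where
$$\widehat B_\theta=K(\theta)B_0=\begin{bmatrix}-2\theta&\frac12-2\theta^2\\ \frac32&2\theta\end{bmatrix}. \tag{5}$$
Substitution yields $G(\theta)$.

Next, differentiate $Z=K^\top+A_K^\top Z\Lambda$ in $X$ to obtain $\delta Z=\delta K^\top E+A_K^\top\delta Z\Lambda$. The $e$-rows of $\delta Z$ vanish by (i), and the $g$-rows of $A_K$ and $B_0$ are zero. Let $\delta Z_f$ denote the $f$-rows of $\delta Z$, and $F$ the $ff$-block of $A_K$. Then
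$$\delta E=-\operatorname{diag}(-2,2)\,\delta Z_f\Lambda,\qquad \delta Z_f=\delta X^\top E+F^\top\delta Z_f\Lambda .$$
Thus $\delta E=0$ forces $\delta X^\top E=0$. For $\theta\neq0$ the matrix $E$ is invertible, so $\delta X=0$. ∎

The lemma explains the mechanism. While $Y_e=I$, the cost of noise along $e_1,e_2$ does not depend on $X$. Even weak noise along $y_\theta$ therefore steers $X$ to $X(\theta)$. The gradient $G(\theta)$ that then acts on $Y_e$ is never zero, but it averages to zero when $\theta$ has mean zero and variance one. If $X$ adapts much faster than $Y_e$, varying $\theta$ can hold $Y_e$ near $I$, although the optimal gain is near zero.

## V. Conclusion

A shared optimal gain and gradient domination do not make client weights irrelevant. With at least five states and two inputs, scaled noise is exactly the condition under which the normalization in [1] can be dropped for every plant and allocation sequence. For other fleets, pooling still converges from the ball of Theorem 1.

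The plants we construct are badly scaled, and we do not quantify their small parameters. We also do not show that the particular variance-based rule of [1] produces a trapping sequence. That question remains open, as does the characterization for one input or for two to four states.

## Appendix A: Proofs

### Proof of Theorem 1

Put $\Delta=K-K^\star$ and
$$L(\zeta)=H^{1/2}\Delta(\zeta I-A_{K^\star})^{-1}BH^{-1/2}.$$
On the unit circle $\|L\|_2<1$. Hence, for $t\in[0,1]$,
$$\det(\zeta I-A_{K^\star+t\Delta})=\det(\zeta I-A_{K^\star})\det(I+tL)\ne0$$
there. No eigenvalue crosses the circle, so $K\in\mathcal S$.

Let $T(\zeta)=H^{1/2}\Delta(\zeta I-A_K)^{-1}W^{1/2}$. By (2) and Parseval's identity, the cost gap is $\|T\|_{L^2}^2$. The derivative of $T$ with respect to $K$ in the direction $\Delta$ is
$$U=\big(I-H^{1/2}\Delta(\zeta I-A_K)^{-1}BH^{-1/2}\big)T=(I+L)^{-1}T .$$
The left side of (4) minus the right side is therefore
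$$2\operatorname{Re}\langle T,U\rangle_{L^2}-\|T\|_{L^2}^2=\|U\|_{L^2}^2-\|LU\|_{L^2}^2\ge0 .$$

By (2) and (4), $\langle\Delta,\nabla J_{W(m)}\rangle\ge c\|\Delta\|^2$ with $c=\lambda_{\min}(R)\min_m\lambda_{\min}(W(m))$. On the closed ball of radius $\|\Delta_0\|$, we also have $\|\nabla J_{W(m)}\|\le\ell\|\Delta\|$ for some $\ell$ and all $m$. For $\eta\le c/\ell^2$, expanding the square gives $\|\Delta_{k+1}\|^2\le(1-c\eta)\|\Delta_k\|^2$. ∎

### Traps

Consider a smooth system $\dot x=F(x,\theta)$, with $\theta$ in a compact interval containing $0$. A *control* is a smooth function from $[0,1]$ to that interval which vanishes at both endpoints.

A *trap* is a compact set $\mathcal O$ with nonempty interior that is a union of finitely many compact pieces. Each piece has a control that carries it into the interior of $\mathcal O$ at time one. The trap is *simple* if one control serves all of $\mathcal O$.

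The next four lemmas adapt standard approximation arguments [13], [14] to traps.

**Lemma 2 (Tracking).** *Let $F_1,\dots,F_q$ be smooth near the closed $\varrho$-neighborhood of a compact set. There is a constant $C$ with the following property. Let $\alpha(t),\beta(t)$ be measurable probability vectors, and let $x$ solve $\dot x=\sum_j\alpha_jF_j(x)$ in that compact set on $[0,1]$. Let $y$ be continuous, with $\|y(0)-x(0)\|\le\sigma$. Suppose that, for as long as $\|y-x\|\le\varrho$,*
$$y(t)=x(0)+\int_0^t\sum_j\beta_jF_j(y)\,ds+e(t),$$
*where $\|e(t)\|\le\sigma$ and $\|\int_0^t(\beta-\alpha)\,ds\|\le\sigma$. If $C\sigma<\varrho$, then $\|y-x\|\le C\sigma$ throughout.*

*Proof.* The functions $F_j(x(t))$ are uniformly Lipschitz in $t$. Integration by parts gives $\int_0^t\sum_j(\beta_j-\alpha_j)F_j(x)\,ds=O(\sigma)$. Gronwall's inequality then gives $\|y-x\|\le C\sigma$ until the distance first reaches $\varrho$, which it therefore never does. ∎

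**Lemma 3 (Relaxation).** *Let $\alpha(x)$ be a smooth probability vector. Suppose that $\dot x=\sum_j\alpha_j(x)F(x,\theta_j)$ has an equilibrium with Hurwitz linearization. Then every neighborhood of the equilibrium contains a trap together with its trajectories. If $\alpha$ is constant, the trap can be taken simple.*

*Proof.* A small Lyapunov ellipsoid $\mathcal O$ is forward invariant for this flow and is mapped into its interior at time one. Fix a trajectory starting in $\mathcal O$. Divide $[0,1]$ into short intervals, and on each use the value $\theta_j$ for a time equal to the integral of $\alpha_j(x(t))$ over that interval. Modify the result on a set of small measure to obtain a control.

By Lemma 2, this control carries a neighborhood of the initial point into the interior of $\mathcal O$. Compactness gives finitely many pieces. If $\alpha$ is constant, the control and the estimates do not depend on the initial point. ∎

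**Lemma 4 (Fast variables).** *Let $f(Y,X,\theta,\nu)$ and $X^\circ(Y,\theta)$ be smooth, with $\partial_Xf=0$ and $\partial_X^2f\succ0$ at $(Y,X^\circ(Y,\theta),\theta,0)$. Let $V(Y,\theta)$ be the value of $f$ there, and let $\mathsf M,\mathsf N$ be positive definite operators. If $\dot Y=-\mathsf M\partial_YV$ has a trap $\mathcal O$, then for small $\nu>0$ the system*
$$\dot Y=-\mathsf M\partial_Yf,\qquad \dot X=-\nu^{-2}\mathsf N\partial_Xf$$
*has a trap with the same controls. Its trajectories lie in a compact set independent of $\nu$, as close to the graph of $X^\circ$ as desired.*

*Proof.* Put $d=X-X^\circ(Y,\theta)$ and $|d|^2=\langle d,\mathsf N^{-1}d\rangle$. Restrict $Y$ to a compact neighborhood of the reduced trajectories. For small $\varrho$ there is $c>0$ such that $\langle d,\partial_Xf\rangle\ge c|d|^2$ when $\nu=0$ and $|d|\le2\varrho$.

Along each of the finitely many controls, $\frac{d}{dt}X^\circ$ is bounded. Also, $\partial_Xf$ differs by $O(\nu)$ from its value at $\nu=0$. Hence
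$$\tfrac12\tfrac{d}{dt}|d|^2\le-c\nu^{-2}|d|^2+C\nu^{-1}|d| .$$
If $|d(0)|\le\varrho$, then $|d(t)|\le\varrho e^{-ct/\nu^2}+C\nu/c$.

Since $\partial_YV=\partial_Yf$ at $d=0$ and $\nu=0$, the variable $Y$ solves the reduced equation up to an error with integral $O(\nu)$. By Gronwall's inequality it stays within $O(\nu)$ of the reduced trajectory, so the restrictions on $Y$ and $d$ are never violated. Thus $\{Y\in\mathcal O,\ |X-X^\circ(Y,0)|\le\varrho\}$ is a trap. ∎

**Lemma 5 (Discretization).** *Let $W_\theta$ be a convex combination of $W^-$ and $W^+$ with weights affine in $\theta$. Suppose that $\dot K=-\nabla J_{W_\theta}(K)$ has a trap $\mathcal O$, and let $\mathcal K\subset\mathcal S$ be a compact neighborhood of its trajectories. Then Theorem 2(ii) holds for some $\sigma>0$ and all $K_0\in\mathcal O$. For a simple trap and a constant step size, the switching sequence can be taken periodic and independent of the iterates.*

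*Proof.* Give round $k$ the duration $\eta_k$, and group the rounds into consecutive maximal epochs of total duration at most one. At the start of an epoch, select the control of the first piece containing the current iterate. Let $\alpha(t)$ be the weight that this control gives to $W^+$.

Let $\beta(t)\in\{0,1\}$ indicate the use of $W^+$. Use $W^+$ in a round exactly when the integral of $\beta-\alpha$ since the start of the epoch is nonpositive. This keeps the integral within $\sigma$ of zero.

Consider the martingale $\sum_{i<k}\eta_i\Xi_i$, stopped when the iterates leave $\mathcal K$. By Doob's inequality, its norm exceeds $\sigma$ at some $k\le N$ with probability at most $\bar v\sigma^{-2}\sum_{k<N}\eta_k^2$.

Outside that event, the linear interpolation of the iterates satisfies the hypothesis of Lemma 2 in each epoch, with $e=O(\sigma)$. This error collects the Euler error, the bias, and the martingale increments. For small $\sigma$, an epoch that starts in $\mathcal O$ therefore stays in $\mathcal K$ and ends in $\mathcal O$. Induction over epochs proves the bound. With one control and constant steps, all epochs use the same pattern. ∎

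### Change of Coordinates

Given an invertible $\Theta$, a matrix $R\succ0$, and $\nu>0$, define the plant
$$A=\Theta^{-1}A_0\Theta,\qquad B=\Theta^{-1}B_0R^{1/2},\qquad Q=\nu\Theta^\top\Theta. \tag{6}$$
Put $\tilde K=R^{1/2}K\Theta^{-1}$. Then $J_W(K)=\tilde J(\tilde K)$, where $\tilde J$ is the cost of $(A_0,B_0,\nu I,I)$ with covariance $\Theta W\Theta^\top$. The gradient flow in $K$ becomes
$$\dot{\tilde K}=-R\,\nabla\tilde J(\tilde K)\,(\Theta\Theta^\top)^{-1}. \tag{7}$$
Below we write $\tilde K=[Y,X]$ with $Y=[Y_e,Y_g]$. The symbol $P$ denotes the cost matrix of $\tilde K$ at $\nu=0$.

### Proof of Theorem 2

First let $n_u=2$. We choose $R$, then a small $\varepsilon$, and finally a small $\nu$.

*Step 1: Coordinates.* Let $W_c=(W^-+W^+)/2$. Simultaneous diagonalization gives $n$ row vectors that are orthonormal for $W_c$ and orthogonal for $W^+-W^-$. Since the covariances are not proportional, the second form takes different values on two of them.

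Keep $n-2\ge3$ of the vectors, with those two in positions 2 and 3, and replace those two by their normalized sum and difference. Call the resulting matrix $\Phi$. For a suitable multiple $W'$ of $W^+-W^-$, we have $\Phi W_c\Phi^\top=I$, and $\Phi W'\Phi^\top$ is diagonal except for the entries $(2,3)$ and $(3,2)$, which equal $2$. Call its diagonal entries $d_j$.

For $|\theta|\le2$ and small $\varepsilon$, the matrix $W_\theta=W_c+\varepsilon\theta W'$ is a convex combination of $W^\pm$. Let $\Psi$ have two orthonormal rows orthogonal to those of $\Phi$, and put
$$D=\operatorname{diag}(I_2,\varepsilon I_{n-4}),\qquad \Theta=\begin{bmatrix}D\Phi\\ \nu\Psi\end{bmatrix},\qquad C=(\Phi\Phi^\top)^{-1}.$$
Then $\tilde J$ is smooth in $\nu$ at $0$, and (7) reads
$$\dot Y=-R\,\partial_Y\tilde J\,D^{-1}CD^{-1},\qquad \dot X=-\nu^{-2}R\,\partial_X\tilde J. \tag{8}$$
This is the form required by Lemma 4. At $\nu=0$,
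$$\tilde J=\sum_{j=1}^2(1+\varepsilon\theta d_j)\,e_j^\top Pe_j+\varepsilon^2\Big(4\theta\,e_2^\top Pg_1+\sum_{j=1}^{n-4}(1+\varepsilon\theta d_{j+2})\,g_j^\top Pg_j\Big).$$

*Step 2: The reduced cost.* Substitute $Y_e=I+\varepsilon^2\Pi$, and write $z=[\Pi,Y_g]$. By Lemma 1(i) and Taylor's formula,
$$\tilde J=c(\varepsilon,\theta)+\varepsilon^2F_\varepsilon(z,X,\theta),$$
where $c$ does not depend on the gain and $F_\varepsilon$ is jointly smooth, including at $\varepsilon=0$. With $p_1=g_1+2\theta e_2$ and $p_j=g_j$ for $j>1$, we may take
$$F_0=\langle\Pi,\partial_{Y_e}a\rangle+h,\qquad h=\sum_jp_j^\top Pp_j,$$
where $\partial_{Y_e}a$ and $P$ are evaluated at $[I,Y_g,X]$.

Let $O$ be the $2\times(n-4)$ matrix whose only nonzero entry is $O_{21}=1$. The Lyapunov equation gives
$$h=\|Y_g+2\theta O\|^2+\sum_j(A_{\tilde K}p_j)^\top P(A_{\tilde K}p_j),\qquad A_{\tilde K}=A_0-B_0\tilde K .$$
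The last sum is nonnegative. When $Y_g=0$ it equals $y_\theta^\top Py_\theta$, since then $A_{\tilde K}p_1=y_\theta$ and $A_{\tilde K}p_j=0$ for $j>1$. By Lemma 1(ii), at $(Y_g,X)=(0,X(\theta))$ we have $\partial_Xh=0$ and $\partial_{Y_g}h=4\theta O$, and the joint Hessian of $h$ is positive definite.

The implicit function theorem, applied along the compact interval $|\theta|\le2$, now gives a smooth branch of nondegenerate local minimizers of $F_\varepsilon$ in $X$ for small $(z,\varepsilon)$. Let $V_\varepsilon(z,\theta)$ be the minimum value. Then
$$\partial_zV_0(0,\theta)=[G(\theta),\,4\theta O]. \tag{9}$$
Since $Y-[I,0]=\varepsilon^2zD^{-2}$, the reduced system of (8) is
$$\dot z=-\varepsilon^{-2}\mathsf M_\varepsilon\,\partial_zV_\varepsilon,\qquad \mathsf M_\varepsilon z=RzDCD. \tag{10}$$

*Step 3: An averaged equilibrium.* Take the values $\theta_j=-2,0,2$ with weights $\alpha_j=\frac18,\frac34,\frac18$. They have mean zero and variance one. By (9), $z=0$ is a critical point of $\sum_j\alpha_jV_0(\cdot,\theta_j)$. Write the Hessian there as
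$$\mathsf H_0=\begin{bmatrix}-\mathsf H_e&*\\ *&\mathsf H_g\end{bmatrix}.$$

The block $\mathsf H_g$ is an average of Schur complements of Hessians of $h$, so $\mathsf H_g\succ0$. Since $F_0$ is affine in $\Pi$, the block $\mathsf H_e$ is the average of
$$\partial_{\Pi X}F_0\,(\partial_X^2h)^{-1}\,\partial_{X\Pi}F_0 .$$
These terms are positive semidefinite, and they are positive definite at $\theta=\pm2$ by Lemma 1(iii). Hence $\mathsf H_e\succ0$, and $\mathsf H_0$ is nonsingular with exactly four negative eigenvalues.

For small $\varepsilon$, the function $\sum_j\alpha_jV_\varepsilon(\cdot,\theta_j)$ therefore has a critical point $z_\varepsilon\to0$, with Hessian $\mathsf H_\varepsilon\to\mathsf H_0$. None of these objects depends on $R$. The critical point is a saddle, and we will stabilize it by feedback on the weights.

*Step 4: Choice of $R$.* Let $C_e$ be the leading $2\times2$ block of $C$. We choose $R\succ0$ so that no $\Pi\ne0$ and $\lambda>0$ satisfy
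$$R\,(\mathsf H_e\Pi)\,C_e=\lambda\Pi,\qquad \langle\Pi,G(\theta_j)\rangle=0\ \text{ for all }j. \tag{11}$$
The orthogonality conditions say that $\Pi_{22}=0$ and $\Pi_{12}=-\Pi_{21}$. Up to scale, there are two cases.

- If $\Pi=\begin{bmatrix}s&-1\\1&0\end{bmatrix}$, then $\Pi$ is invertible. The first equation forces $R=\lambda\Pi((\mathsf H_e\Pi)C_e)^{-1}$, a smooth family with two parameters $(s,\lambda)$.
- If $\Pi=\operatorname{diag}(1,0)$, then the second row of $R$ annihilates the nonzero matrix $(\mathsf H_e\Pi)C_e$. This is a nontrivial linear condition on $R$.

Both cases describe null sets in the three-dimensional space of symmetric matrices. Almost every $R\succ0$ therefore works.

*Step 5: Stabilizability.* Put $\gamma_j=\partial_zV_\varepsilon(z_\varepsilon,\theta_j)$. Average (10) with weights $\alpha_j+v_j$, where $\sum_jv_j=0$. Up to the factor $\varepsilon^{-2}$, the linearization at $z_\varepsilon$ is
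$$\dot z=-\mathsf M_\varepsilon\mathsf H_\varepsilon z-\mathsf M_\varepsilon\sum_jv_j\gamma_j. \tag{12}$$
Because $\sum_j\alpha_j\gamma_j=0$, the input directions span all the vectors $\mathsf M_\varepsilon\gamma_j$. By Sylvester's law of inertia, $-\mathsf M_\varepsilon\mathsf H_\varepsilon$ has exactly four positive eigenvalues, and the rest are negative.

The Hautus test states that a linear system is stabilizable unless some left eigenvector, with eigenvalue in the closed right half-plane, annihilates all input directions [15]. Applying $\mathsf M_\varepsilon$ to such an eigenvector of (12) and normalizing gives
$$-\mathsf M_\varepsilon\mathsf H_\varepsilon z=\lambda z,\qquad \lambda>0,\qquad \|z\|=1,\qquad \langle z,\gamma_j\rangle=0\ \text{ for all }j. \tag{13}$$

Suppose that (13) has solutions along a sequence $\varepsilon\to0$. We have $\mathsf M_0[\Pi,Y_g]=[R\Pi C_e,0]$. Thus $-\mathsf M_0\mathsf H_0$ has a zero second block row. Its first diagonal block, $\Pi\mapsto R(\mathsf H_e\Pi)C_e$, is a product of positive definite operators and has four positive eigenvalues.

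The four positive eigenvalues of $-\mathsf M_\varepsilon\mathsf H_\varepsilon$ converge to these, so $\lambda$ stays bounded and bounded away from zero. A subsequential limit of (13) then has the form $z=[\Pi,0]$, and by (9) it solves (11). This contradicts Step 4.

Fix a small $\varepsilon$ for which (12) is stabilizable. A stabilizing linear feedback keeps the weights positive near $z_\varepsilon$. Lemma 3 gives a trap for (10), and Lemma 4 gives a trap for (8) for all small $\nu$.

*Step 6: The cost gap and further inputs.* The trajectories of the trap lie in a compact set, independent of $\nu$, on which $Y_e$ is close to $I$. On this set,
$$J_{W^\pm}(K)\ge\operatorname{Tr}(\tilde K\Theta W^\pm\Theta^\top\tilde K^\top),$$
and the right side is bounded away from zero as $\nu\to0$. On the other hand, $J_{W^\pm}(0)=O(\nu)$, because $A_0$ is nilpotent. For small $\nu$, claim (i) therefore holds on a compact neighborhood $\mathcal K$ of the trajectories. Lemma 5 gives (ii).

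For $n_u>2$, append zero columns to $B$ and an identity block to $R$. By (1), the new rows $K'$ of the gain obey $\dot K'=-2K'\Sigma_K$ and contract exponentially. They perturb the flow of the original rows by $O(\|K'\|^2)$. The product of the trap with a small closed ball is thus a trap, and the same conclusions follow. ∎

### Proof of Corollary 1

Sufficiency is Proposition 1. For the converse, fix $m$ and choose $i$ with $m_i>m_{\min}$. Moving one pair from client $i$ to client $j$ changes $W(m)$ by $(W_j-W_i)/S$.

Suppose that all these differences are multiples of $W(m)$. Averaging them with weights $m_j/S$ shows that $W_i$ is a multiple of $W(m)$. Then so is every $W_j$, and the noise is scaled.

For unscaled noise, some neighbor $m'$ therefore has $W(m')$ not proportional to $W(m)$. Apply Theorem 2 to this pair. We have $c_1W(m)\preceq\bar W\preceq c_2W(m)$ with positive constants independent of the plant. Using $\kappa c_2/c_1$ in place of $\kappa$ gives the bound for $J_{\rm avg}$. ∎

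### Proof of Theorem 3

Take $n=4$, so that $Y=Y_e$. Use (6) with $R=I$ and $\Theta=\operatorname{diag}(I_2,\nu I_2)$. For a small $\delta>0$, define the covariances $W_1=W^+$ and $W_2=W^-$ by
$$\Theta W^\pm\Theta^\top=y_{\pm1}y_{\pm1}^\top+\delta\iota\iota^\top+\nu I .$$
In the new coordinates, their mixture with weights $(1\pm\theta)/2$, for $|\theta|\le1$, is
$$y_\theta y_\theta^\top+(1-\theta^2)e_1e_1^\top+\delta\iota\iota^\top+\nu I .$$

At $\nu=0$ and $Y=I$, Lemma 1 shows that $X(\theta)$ is a nondegenerate minimizer of $\tilde J$ in $X$. It extends to a smooth branch for $Y$ near $I$, with value $V(Y,\theta)$. Moreover,
$$\partial_YV(I,1)+\partial_YV(I,-1)=\delta\big(G(1)+G(-1)\big)=0 .$$
We show that this critical point of $V(\cdot,1)+V(\cdot,-1)$ has a positive definite Hessian when $\delta$ is small.

*Reduction to two states.* Fix $\theta=\pm1$, and write $X=YX(\theta)+X'$. When $X'=0$, the gain is $YK(\theta)$ and annihilates $\mathcal U_\theta$, so the nonnegative function $y_\theta^\top Py_\theta$ vanishes. Its Hessian at $K(\theta)$ thus involves only $X'$, and it is positive definite in $X'$ by Lemma 1(ii). Taking a Schur complement gives
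$$\partial_Y^2V(I,\theta)=\delta\,\nabla^2a_\theta(I)+O(\delta^2),\qquad a_\theta(Y)=a(YK(\theta)).$$

We have $K(\theta)A_{K(\theta)}=\Lambda K(\theta)$, since both sides agree on $\operatorname{range}\iota$ and vanish on $\mathcal U_\theta$. Hence
$$a_\theta(I+\Delta)=\psi(\Delta,\widehat B_\theta\Delta),\qquad \psi(\Delta,\Gamma)=\sum_{t\ge0}\|(I+\Delta)(\Lambda-\Gamma)^t\|^2 .$$
By (5), $\widehat B_{\pm1}=3\Lambda\pm B_*$ with $B_*=\operatorname{diag}(-2,2)$. Let $q$ be the Hessian form of $\psi$ at zero. By the parallelogram law, the Hessian form of $a_1+a_{-1}$ at $I$ is
$$2q(\Delta,3\Lambda\Delta)+2q(0,B_*\Delta). \tag{14}$$

*The first term is nonnegative.* The function $\psi(\Delta,3\Lambda\Delta)$ is the cost of the gain $I+\Delta$ for the system $(4\Lambda,3\Lambda)$ with $Q=0$ and $R=W=I$. At the gain $I$, we have $E=I-4\Lambda^\top\Lambda=0$. By (2), $\Delta=0$ is a minimizer.

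*The second term is positive definite.* Since $B_*$ is invertible, it suffices to show that $\varphi(F)=\sum_t\|F^t\|^2$ has a positive definite Hessian at $\Lambda$. The function $\varphi$ is invariant under conjugation by the rotation $2\Lambda$. This conjugation fixes $\operatorname{span}\{I,\Lambda\}$ and negates the symmetric traceless matrices, so the Hessian has no cross terms between these two subspaces.

On the first subspace, $\varphi(F)=4/(2-\|F\|^2)$, which has a positive definite Hessian. For $T$ in the second, put $r=\|T\|^2/2$. Then $(\Lambda+T)^2=(r-\frac14)I$, and
$$\varphi(\Lambda+T)=\frac{\frac52+2r}{1-(\frac14-r)^2}=\frac83+\frac{32}{45}\,r+O(r^2).$$
Thus (14) is positive definite.

*The periodic allocation.* Fix a small $\delta$. With constant weights $\frac12$ on $\theta=\pm1$, the averaged reduced flow has a Hurwitz linearization at $Y=I$. Lemmas 3 and 4 give a simple trap for all small $\nu$. Step 6 of the proof of Theorem 2 gives the cost gap for both clients, and hence for $J_{\rm avg}$.

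Lemma 5 now gives a periodic switching sequence between $W_1$ and $W_2$. Implement it with the allocations $(S-m_{\min},m_{\min})$ and $(m_{\min},S-m_{\min})$. On $\mathcal K$, their pooled gradients differ from $\nabla J_{W_1}$ and $\nabla J_{W_2}$ by $O(m_{\min}/S)$. For large $S/m_{\min}$, this is an admissible bias in Lemma 5. ∎
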